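# CONDITIONAL LOWER BOUNDS AND A SQUARE-ROOT METHOD FOR MINIMIZING CONDITION NUMBERS IN PARALLEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many consecutive steps are needed to minimize a condition number to low accuracy. The main example is the choice of nonnegative weights that minimize the condition number of a sum of positive semidefinite matrices. Let $N$ be the size of the problem, $\kappa_\star$ its optimal value, and $\delta>0$ a constant. Unless $\mathrm{EXP}=\mathrm{PSPACE}$, no deterministic algorithm approximates $\kappa_\star$ within the factor $2^{(\log N)^{1-\delta}}$ in polylogarithmic parallel time, even for rank-one matrices with polynomially bounded data and $\kappa_\star$. The same holds for covering semidefinite programs, for linear Chebyshev approximation, and for minimizing the largest of several ratios with positive coefficients. Under this assumption, the open question of a width-independent parallel solver for positive semidefinite programs has a negative answer for deterministic algorithms.

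We also give a method that reaches relative accuracy $\epsilon$ in $\sqrt{\kappa_\star}\,(\epsilon^{-1}\log(N\kappa_\star))^{O(1)}$ rounds of dense linear algebra in exact arithmetic. The exponent $1/2$ is conditionally optimal. A smaller one, with polylogarithmic dependence on $N$, would give a polynomial speed-up for evaluating every Boolean circuit on quasi-polynomially many processors.

## 1. Introduction

Freund and Jarre [10] showed that fractional programs with convex constraints can be solved in polynomial time by an interior-point method. Their leading application was the minimization of condition numbers. Related methods handle the largest of several ratios and generalized eigenvalues [21]. The proven iteration bounds of these methods grow like a power of the dimension. In the experiments of [10], however, the iteration counts hardly grew at all.

It is natural to ask whether some method needs only polylogarithmically many steps on every instance, at least when low accuracy suffices, as it does in preconditioning. For several classes of programs with nonnegative data, such methods are known. We show that, under standard assumptions of complexity theory, they do not exist for condition numbers. We also find the dependence on the optimal condition number that takes their place.

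### 1.1. The problem

Let $M(x)$ be a symmetric matrix that depends affinely on $x$. The problem considered in [10] is

$$\underset{x}{\text{minimize}}\ \ \frac{\lambda_{\max}(M(x))}{\lambda_{\min}(M(x))}\qquad\text{subject to}\quad M(x)>0. \tag{1.1}$$

Our main interest is in a version with nonnegative data. Given positive semidefinite matrices $P_j$ and $C_j$, $j=1,\ldots,s$, put $P(w):=\sum_j w_jP_j$ and $C(w):=\sum_j w_jC_j$. We consider the concave-convex fractional program

$$\underset{w\ge0}{\text{minimize}}\ \ \frac{\lambda_{\max}(P(w))}{\lambda_{\min}(C(w))}\qquad\text{subject to}\quad C(w)>0, \tag{1.2}$$

and denote its optimal value by $\kappa_\star$. This is also called a *positive*, or *mixed packing and covering*, semidefinite program. It has the following special cases.

- If $P_j=C_j$, it minimizes a condition number.
- If $P_j=C_j=v_jv_j^T$, it asks for the best *row scaling* of the matrix with rows $v_j^T$; see [14, 22].
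- If every $P_j$ is the scalar $1$, it is a *covering* program.

Finally, we consider

$$\underset{x\ge 0,\ \sum_j x_j=1}{\text{minimize}}\ \ \max_i\ \frac{(Ax)_i}{(Bx)_i} \tag{1.3}$$

for matrices $A$ and $B$ with positive entries. This is von Neumann's problem of balanced economic growth.

### 1.2. Earlier work

A solver is called *width-independent* if its iteration count is polynomial in $1/\epsilon$ and polylogarithmic in the dimensions and in the range of the data. Such solvers, with iterations that run in parallel, exist for packing and covering linear programs [2, 18], for their mixtures [24], and for packing semidefinite programs [1, 11]. Problem (1.2) with diagonal $C_j$ is treated in [12].

A solver for the general problem (1.2) was announced in [13], but its proof was later found to contain an error. Jambulapati et al. [14, Section 1.3] describe the existence of such a solver as a key open problem, open even for covering programs. For row scaling, they give an algorithm with running time proportional to $\kappa_\star^{3/2}$, and they derive consequences of a conjectured width-independent variant. To our knowledge, the best earlier bound on the number of rounds of linear algebra that is polylogarithmic in the dimension is linear in $\kappa_\star$.

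Approximating a general linear program is P-complete [19, 23]. Kalai, Raz and Regev [15] proved a strong form of this, for a fixed polytope and with a quasi-polynomial reduction, from the no-signaling proofs of [16]. These results relax the objective and keep the inequality constraints. For (1.2), we need instances that remain hard when every two-sided bound is relaxed by a large factor. The unknowns can then no longer be read as probabilities.

Our construction borrows from Feige and Kilian [9] and from [16] the idea of encoding a computation by a low-degree polynomial and comparing restrictions to lines. The new ingredient is an exact linear identity with a small sum of coefficients (Lemma 3.3), which holds for unknowns of either sign. The result on (1.3) does not need this identity. It adapts the bisection game of [9].

### 1.3. Results

Let $N$ denote the size of the problem.

1. Unless $\mathrm{EXP}=\mathrm{PSPACE}$, none of the following can be approximated within $2^{(\log N)^{1-\delta}}$ in deterministic polylogarithmic parallel time: row scaling, covering programs, problem (1.1) with diagonal matrices, problem (1.3), and linear Chebyshev approximation. The hard instances have integer data bounded by $N^{O(1)}$ (Corollary 4.4 a).
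2. If $P_j=C_j$, or more generally under the normalization (2.2), problem (1.2) can be solved to relative accuracy $\epsilon$ in $\sqrt{\kappa_\star}\,(\epsilon^{-1}\log(N\kappa_\star))^{O(1)}$ rounds of exact linear algebra (Theorem 6.2).
3. Suppose that row scaling can be approximated within a constant factor in parallel time $\kappa_\star^{1/2-\delta}(\log N)^{O(1)}$ on polynomially many processors. Then every circuit with $n$ gates can be evaluated in parallel time $n^{1-2\delta}(\log n)^{O(1)}$ on quasi-polynomially many processors (Corollary 4.4 b).

The lower bounds concern parallel time. They therefore bound the iteration count of any method whose single iterations take polylogarithmic parallel time, as matrix products and the solution of linear systems do. They say nothing about total sequential work.

### 1.4. Outline

Section 2 fixes the model of computation and collects known facts. Section 3 associates a family of linear forms with a circuit, and Section 4 derives the lower bounds from it. The algorithm is described in Section 5 and analyzed in Section 6. Section 7 lists some open questions.

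### 1.5. Notations

All vectors and matrices are real. Inequalities between vectors are componentwise, and inequalities between symmetric matrices refer to the semidefinite order. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. We put $\langle X,Y\rangle:=\operatorname{tr}(X^TY)$ and $\|X\|_F^2:=\langle X,X\rangle$. The vector of ones is $\mathbf 1$.

## 2. Known results and basic assumptions

### 2.1. Known results

#### 2.1.1. The circuit value problem

A *circuit* with $n$ gates is given by indices $a_1(t),a_2(t)\in\{0,\ldots,t-1\}$ for $t=1,\ldots,n-1$. Its values are

$$y_0:=1,\qquad y_t:=\operatorname{nand}(y_{a_1(t)},y_{a_2(t)}),$$

and its *output* is $y_{n-1}$. Computing the output is P-complete [17]. By inserting unused gates, we may assume that $n=2^m$ with $m\ge1$.

*Parallel time* and *number of processors* mean the depth and size of uniform Boolean circuits with bounded fan-in. A deterministic computation of polylogarithmic depth can be simulated in polylogarithmic space [6]. If the circuit value problem had such an algorithm, then all of P would be decidable in polylogarithmic space. Padding would then give $\mathrm{EXP}=\mathrm{PSPACE}$.

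#### 2.1.2. Trace inequalities

We use two inequalities from [4, Chapter IX]. The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. The Lieb–Thirring inequality states that $\operatorname{tr}(XY)^p\le\operatorname{tr}(X^pY^p)$ for $X,Y\ge0$ and integers $p\ge1$.

**Lemma 2.1.** *Let $Q_j$ be positive semidefinite matrices with sum $Q$, let $r_j\ge0$, and let $p\ge1$ be an integer. Then*

$$\operatorname{tr}\Big(\sum_j r_jQ_j\Big)^p\ \le\ \sum_j r_j^p\operatorname{tr}(Q_jQ^{p-1}). \tag{2.1}$$

*Proof.* Put $T:=[\,Q_1^{1/2}\ \cdots\ Q_s^{1/2}\,]$ and $X:=\operatorname{diag}(r_1I,\ldots,r_sI)$. The left-hand side equals $\operatorname{tr}(XT^TT)^p$. It is at most $\operatorname{tr}(X^p(T^TT)^p)=\operatorname{tr}(X^pT^TQ^{p-1}T)$, which is the right-hand side. □

### 2.2. Basic assumptions

The *size* $N\ge2$ of a problem is the maximum of the number of unknowns and the dimensions of its matrices. An algorithm *approximates within the factor $\gamma$* if it returns a number between the optimal value and $\gamma$ times that value. A method that returns a nearly optimal point yields such a number, up to a further factor of 2. Indeed, extreme eigenvalues can be estimated in polylogarithmic parallel time from traces of powers of a matrix and of its inverse [7].

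In Sections 5 and 6, we assume that (1.2) is feasible and that

$$\|C(w)\|\le\|P(w)\|\quad\text{for all}\quad w\ge0. \tag{2.2}$$

This is automatic if $P_j=C_j$. If no $P_j$ vanishes, it can be arranged by multiplying all $C_j$ by a common factor. Under (2.2), we have $\kappa_\star\ge1$, and $\kappa_\star$ plays the role of the width.

In those two sections, we work in exact arithmetic and count *rounds*. A round consists of a bounded number of the following operations:

- forming $P(w)$ or $C(w)$, or all inner products of the $P_j$ and $C_j$ with a given matrix;
- evaluating elementary functions componentwise;
- computing a matrix sum, product, power, inverse, exponential, or Frobenius norm;
- testing a matrix for semidefiniteness.

## 3. Linear forms associated with a circuit

Fix a circuit with $n=2^m$ gates and a prime $q$. Let $\mathbb F$ be the field with $q$ elements, and put $R:=q^m$.

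### 3.1. The construction

Let $\omega_0,\ldots,\omega_{n-1}$ be the points of $\{0,1\}^m\subset\mathbb F^m$. Let $L_t$ be the multilinear polynomial that equals $1$ at $\omega_t$ and $0$ at the other $\omega_i$. The polynomials

$$f_t:=\sum_{i=0}^{t}y_iL_i,\qquad t=0,\ldots,n-1,$$

have total degree at most $m$ and satisfy $f_t(\omega_i)=y_i$ for $i\le t$. They appear only in the analysis, apart from $f_0=L_0$.

We regard the gates $t=1,\ldots,n-1$ as *steps*, each with the label set $\mathcal L_t:=\{0,1\}^2$. We add a last step $t=n$ with

$$a_1(n):=a_2(n):=n-1,\qquad L_n:=0,\qquad \mathcal L_n:=\{(1,1)\}.$$

The *correct label* of step $t$ is $\beta^t:=(y_{a_1(t)},y_{a_2(t)})$. Thus $\beta^n\in\mathcal L_n$ if, and only if, the output is $1$.

Consider the directed graph with *nodes* $(r,t,\alpha)$, where $r\in\mathbb F^m$, $0\le t\le n$, and $\alpha\in\mathbb F$. For $1\le t\le n$ and $\beta\in\mathcal L_t$, the *arc* $(r,t,\alpha,\beta)$ leads

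$$\text{from}\quad(r,t-1,\alpha)\quad\text{to}\quad(r,\,t,\,\alpha+\operatorname{nand}(\beta)L_t(r)).$$

We introduce a real unknown $z(r,t,\alpha,\beta)$ for every arc, and one further unknown $\tau$. Let $\mathcal H$ be the following family of linear forms in $(z,\tau)$.

*Balances.* For each node with $t<n$, take $q-1$ times the outflow minus the inflow. Here the inflow of a node $(r,0,\alpha)$ is defined as $\tau$ if $\alpha=L_0(r)$, and as $0$ otherwise.

*Tests.* Choose a step $t$, a label $\beta\in\mathcal L_t$, an index $k\in\{1,2\}$, a direction $d\in\mathbb F^m$, and a univariate polynomial $\pi$ over $\mathbb F$ of degree at most $m$ with $\pi(0)\ne\beta_k$. For each such choice, take

$$\sum_{\sigma\in\mathbb F\setminus\{0\}} z\big(\omega_{a_k(t)}+\sigma d,\ t,\ \pi(\sigma),\ \beta\big). \tag{3.1}$$

The family $\mathcal H$ has $\Theta(nq^{2m+1})$ members, with integer coefficients of modulus less than $q$. It can be written down without evaluating the circuit.

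### 3.2. Properties

**Lemma 3.1.** *If the output is $1$, then there is a $0$–$1$ vector $z^\star$ with $\|z^\star\|^2=nR$ such that, at $(z^\star,1)$, all balances vanish and all tests lie in $[0,m]$.*

*Proof.* Let $z^\star$ equal $1$ exactly on the arcs $(r,t,f_{t-1}(r),\beta^t)$. For each $r$, these arcs form a path of length $n$ starting at $(r,0,L_0(r))$. Hence the balances vanish.

A test with $\beta\ne\beta^t$ has the value $0$. A test with $\beta=\beta^t$ counts the nonzero roots of

$$\sigma\mapsto\pi(\sigma)-f_{t-1}(\omega_{a_k(t)}+\sigma d).$$

This polynomial has degree at most $m$, and its value at $0$ is $\pi(0)-\beta_k\ne0$. So it has at most $m$ roots. □

**Lemma 3.2.** *Let $\beta\in\mathcal L_t$ with $\beta\ne\beta^t$. Let $\varphi$ be a polynomial of total degree at most $m$ with $\varphi(\omega_i)=y_i$ for all $i<t$. Then there are tests $h_d$ of step $t$ and label $\beta$, one for each direction $d\in\mathbb F^m$, such that, for all $z$,*

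$$\sum_d h_d=(q-1)\sum_r z(r,t,\varphi(r),\beta),\qquad \sum_d h_d^2\le(q-1)^2\sum_r z(r,t,\varphi(r),\beta)^2. \tag{3.2}$$

*Proof.* Choose $k$ with $\beta_k\ne y_{a_k(t)}$, and write $\omega:=\omega_{a_k(t)}$. The polynomial $\pi_d(\sigma):=\varphi(\omega+\sigma d)$ satisfies $\pi_d(0)\ne\beta_k$, so it defines a test $h_d$. Each $r$ equals $\omega+\sigma d$ for exactly $q-1$ pairs $(\sigma,d)$ with $\sigma\neq0$. This gives the identity. The inequality follows in the same way, after applying the Cauchy–Schwarz inequality to the $q-1$ terms of (3.1). □

The next lemma is the basis of our results on condition numbers. It makes no assumption on the signs of the unknowns.

**Lemma 3.3.** *If the output is $0$, then there is a list $\mathcal J$ of at most $7nR$ members of $\mathcal H$, possibly with repetitions, and a choice of signs such that, for all $(z,\tau)$,*

$$(q-1)R\,\tau=\sum_{h\in\mathcal J}\pm h(z,\tau), \tag{3.3}$$

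$$\sum_{h\in\mathcal J}h(z,\tau)^2\le(q-1)^2\big(18\|z\|^2+8R\tau^2\big). \tag{3.4}$$

*Proof.* Call the $nR$ nodes $(r,t,f_t(r))$ with $t<n$ *good*. The sum of their balances, divided by $q-1$, equals

$$-R\tau+\sum_{t=1}^{n}\sum_{\beta\in\mathcal L_t}\sum_r z(r,t,f_{t-1}(r),\beta)-\sum_{t=1}^{n-1}\sum_{\beta\in\mathcal L_t}\sum_r z\big(r,t,f_t(r)-\operatorname{nand}(\beta)L_t(r),\beta\big).$$

For $t<n$, the two terms with $\beta=\beta^t$ cancel. For $t=n$, no such term occurs, because the output is $0$.

At most $6n$ sums over $r$ remain, and all have $\beta\ne\beta^t$. Lemma 3.2 applies to each of them, since both $f_{t-1}$ and $f_t-\operatorname{nand}(\beta)L_t$ take the value $y_i$ at $\omega_i$ for $i<t$. Let $\mathcal J$ consist of the balances of the good nodes and the tests obtained in this way. Then (3.3) holds.

Each pair $(t,\beta)$ occurs in at most two of the remaining sums. By (3.2), the tests contribute at most $2(q-1)^2\|z\|^2$ to (3.4). A balance has at most $8$ terms, each arc occurs in at most two balances, and $\tau$ occurs in $R$ of them. So the balances contribute at most $(q-1)^2(16\|z\|^2+8R\tau^2)$. □

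## 4. Lower bounds

Throughout this section, a circuit with $n=2^m$ gates and an integer $\Gamma\ge2$ are given. Each instance below has integer data of modulus $N^{O(1)}$, and each entry is given by an explicit formula. The instance can therefore be constructed in parallel time $(\log N)^{O(1)}$ on $N^{O(1)}$ processors. This includes finding the prime $q$ by trial division.

### 4.1. Condition numbers

Choose a prime $q$ with $7nm\Gamma<q\le14nm\Gamma$. The instances of this subsection then satisfy

$$\log N=O(\log n\cdot\log(n\Gamma)). \tag{4.1}$$

Put $\theta:=7n/(R(q-1)^2)$. If the output is $0$, then Lemma 3.3 and the Cauchy–Schwarz inequality give

$$\max_{h\in\mathcal H}|h(z,\tau)|\ge m\Gamma|\tau|,\qquad \theta\,|\mathcal J|\le\frac1{m^2\Gamma^2}, \tag{4.2}$$

$$\tau^2\ \le\ \theta\sum_{h\in\mathcal J}h(z,\tau)^2\ \le\ \frac{126\,n}{R}\|z\|^2+56\,n\tau^2. \tag{4.3}$$

We identify a linear form with its coefficient vector $v$, and its square with the matrix $vv^T$. The components of $z$ are also written $z_j$.

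**Theorem 4.1.**

a) *The Chebyshev problem $\min_z\max_{h\in\mathcal H}|h(z,1)|$ has optimal value at most $m$ if the output is $1$, and at least $m\Gamma$ if the output is $0$.*

b) *One can construct an instance of* (1.1) *with diagonal matrices in which $M(0)>0$ has condition number $\Gamma$. If the output is $1$, the optimal value is at most $1+2/\Gamma$. If the output is $0$, then $x=0$ is optimal.*

c) *One can construct a covering program with rank-one matrices $C_j$ whose optimal value lies in $[1/m^2,\,2]$ if the output is $1$, and is at most $2/(m^2\Gamma^2)$ if the output is $0$.*

*Proof.* Part a) follows from Lemma 3.1 and (4.2).

For part b), let $x=(z,\tau)$. The diagonal entries of $M(x)$ are the constant $m\Gamma$ and the functions

$$m(\Gamma\tau+1)\pm h(z,\tau),\qquad h\in\mathcal H.$$

If the output is $1$, all entries of $M(z^\star,1)$ lie in $[m\Gamma,\,m(\Gamma+2)]$. If it is $0$, then by (4.2) some entry is at most $m$, whatever $x$ is.

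For part c), let $S$ be $m\Gamma$ times the number of arcs. The $C_j$ are the squares of the forms

$$h(Sz,\tau)\quad(h\in\mathcal H),\qquad Sz_j,\qquad \tau.$$

Putting the weight $S^{-2}$ on each form $Sz_j$ produces $\|z\|^2$, at a total weight of at most $1/(m^2\Gamma^2)$. Adding the weight $1$ on $\tau$ shows that the optimal value is at most $2$.

If the output is $0$, we instead put the weight $\theta$ on each member of $\mathcal J$. The claim then follows from (4.2) and (4.3). If the output is $1$, every form has modulus at most $m$ at the vector $(z^\star/S,1)$, whose norm is at least $1$. Hence $\lambda_{\min}(C(w))\le m^2\sum_jw_j$ for all $w\ge0$. □

In the next theorem, the condition numbers are only quadratic in $n$, although the dimension is quasi-polynomial. This is the source of the exponent $1/2$.

**Theorem 4.2.** *Let $D:=23\,n\Gamma$. One can construct a row scaling problem with $\kappa_\star\le\Gamma^2D^2$ such that*

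$$\kappa_\star\le D^2\quad\text{if the output is }0,\qquad\kappa_\star\ge\Gamma^2D^2/3\quad\text{if the output is }1.$$

*Proof.* Let $c$ be a power of two with $\Gamma^2nR\le c^2\le4\Gamma^2nR$. We use the coordinates $u$, $z$, $\zeta$, $\zeta'$, and one further coordinate $\zeta_j$ for each arc $j$. The rows are the following linear forms, with both choices of sign:

$$\text{(i)}\ \ h(z,u/c)\pm\frac{m\Gamma D}{c}\,\zeta\quad(h\in\mathcal H),\qquad\text{(ii)}\ \ z_j\pm D\zeta_j,\qquad\text{(iii)}\ \ u\pm\Gamma D\zeta',\qquad\text{(iv)}\ \ \zeta.$$

Multiplying all rows by $c$ makes the data integral and does not change $\kappa_\star$.

Put the weight $1/2$ on each row (ii), the weight $1/(2\Gamma^2)$ on each row (iii), and the weight $D^2$ on (iv). The resulting quadratic form is

$$\|z\|^2+u^2/\Gamma^2+D^2\Big(\zeta^2+\zeta'^2+\sum_j\zeta_j^2\Big). \tag{4.4}$$

Its condition number is $\Gamma^2D^2$.

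Suppose that the output is $0$. For each member of $\mathcal J$, add the weight $c^2\theta/2$ to both of its rows (i). By (4.2), this raises the coefficient of $\zeta^2$ by at most $D^2$, and we lower the weight of (iv) by the same amount. The net effect is to add $c^2\theta\sum_{h\in\mathcal J}h(z,u/c)^2$ to (4.4). By (4.3), this term lies between

$$u^2\qquad\text{and}\qquad504\,n^2\Gamma^2\|z\|^2+56\,nu^2.$$

Since $D^2=529\,n^2\Gamma^2$, all eigenvalues of the new form lie in $[1,D^2]$.

Suppose now that the output is $1$. Take any feasible weights, scaled so that the largest eigenvalue is $D^2$. The diagonal entries belonging to $\zeta$, $\zeta_j$, and $\zeta'$ are then at most $D^2$. It follows that

- the rows (i) have total weight at most $c^2/(m^2\Gamma^2)$;
- each pair of rows (ii) has total weight at most $1$;
- the rows (iii) have total weight at most $1/\Gamma^2$.

Evaluate the quadratic form at $u=c$, $z=z^\star$, with all other coordinates zero. By Lemma 3.1, its value is at most

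$$c^2/\Gamma^2+nR+c^2/\Gamma^2\ \le\ 3c^2/\Gamma^2.$$

This vector has norm at least $c$, so the smallest eigenvalue is at most $3/\Gamma^2$. □

### 4.2. The largest of several ratios

In (1.3), an approximate solution may violate every inequality by the factor $\Gamma$, including the conservation of flow. These factors would multiply along a path of length $n$. Following [9], we therefore assemble the paths by repeated doubling.

**Theorem 4.3.** *One can construct an instance of* (1.3) *with positive integer data and $\log N=O(\log^2n\cdot\log\Gamma)$ whose optimal value is at most $1$ if the output is $1$, and exceeds $\Gamma$ if the output is $0$.*

*Proof.* Use the graph of Section 3 with a prime $q$ such that $6nm\Gamma^{m+2}<q\le12nm\Gamma^{m+2}$.

A *segment* of level $k\in\{0,\ldots,m\}$ is a pair of nodes $(r,t,\alpha)$ and $(r,t+2^k,\alpha')$, where $2^k$ divides $t$. An arc variable *supplies* the segment of level $0$ formed by its end points. For every segment of level $k\ge1$ and every middle node $(r,t+2^{k-1},\alpha'')$, we introduce a further unknown. It *supplies* this segment and *demands* the two halves determined by the middle node.

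Let $x$ consist of these unknowns, $z$, and $\tau$. For a segment $S$, let $\operatorname{sp}(S)$ and $\operatorname{dm}(S)$ be the sums of the unknowns that supply and demand it, respectively. Consider the inequalities

$$\begin{aligned}
\tau&\le\textstyle\sum\{\operatorname{sp}(S)\mid S\text{ has level }m\text{ and starts at }(r,0,L_0(r))\}&&\text{for all }r,\\
\operatorname{dm}(S)&\le\operatorname{sp}(S)&&\text{for all }S\text{ of level}<m,\\
h(z)&\le m\tau&&\text{for all tests }h,\\
x_j&\le\tau&&\text{for all }j.
\end{aligned}$$

Write them as $A'x\le B'x$, with nonnegative integer matrices of size $N$. Define $A$ and $B$ by

$$A_{ij}:=KA'_{ij}+1,\qquad B_{ij}:=KB'_{ij}+1,\qquad K:=4\Gamma^{m+3}N^2.$$

Since $\Gamma^{m+3}\le q^2\le N$, these entries are $N^{O(1)}$.

If the output is $1$, take $\tau=1$ and $z=z^\star$. Give the value $1$ to those further unknowns whose three nodes lie on a path of $z^\star$, and $0$ to the others. Then $A'x\le B'x$ by Lemma 3.1. Hence $Ax\le Bx$, and $x$ can be normalized.

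Let the output be $0$, and suppose that $Ax\le\Gamma Bx$ for a feasible $x$. Then

$$A'x\le\Gamma B'x+\eta\mathbf 1,\qquad\eta:=\Gamma/K. \tag{4.5}$$

Define good nodes as in the proof of Lemma 3.3, and recall that no node with $t=n$ is good. Call a segment *critical* if its first node is good and its last node is not. Let $\Sigma_k$ be the total supply of the critical segments of level $k$.

The following three estimates hold up to an additive error of at most $\eta$ for each row of (4.5) that is used.

- The first group of rows gives $R\tau\le\Gamma\Sigma_m$.
- An unknown that supplies a critical segment of level $k\ge1$ demands a critical half. Hence $\Sigma_k\le\Gamma\Sigma_{k-1}$.
- An arc that supplies a critical segment has a label $\beta\ne\beta^t$. Lemma 3.2 with $\varphi=f_{t-1}$ therefore gives $\Sigma_0\le3nR\,\Gamma m\tau/(q-1)$.

No row is used twice. Combining the estimates, we obtain

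$$R\tau\ \le\ \frac{3nm\Gamma^{m+2}}{q-1}R\tau+\Gamma^{m+1}N\eta\ \le\ \frac{R\tau}2+\Gamma^{m+1}N\eta.$$

Thus $\tau\le2\Gamma^{m+1}N\eta$. The last group of rows now gives $x_j\le3\Gamma^{m+2}N\eta$ for all $j$. It follows that $\sum_jx_j\le3/4$, a contradiction. □

### 4.3. Consequences

**Corollary 4.4.** *Let $0<\delta<1/2$ and $\gamma\ge1$ be constants, and consider instances with integer data of modulus $N^{O(1)}$.*

a) *Suppose that one of the five problems in Theorems 4.1–4.3 can be approximated within $2^{(\log N)^{1-\delta}}$ in deterministic parallel time $(\log N)^{O(1)}$. Then every problem in* P *can be solved in polylogarithmic space, and $\mathrm{EXP}=\mathrm{PSPACE}$.*

b) *Suppose that, given a bound $\kappa\ge\kappa_\star$, row scaling can be approximated within $\gamma$ in parallel time $\kappa^{1/2-\delta}(\log N)^{O(1)}$ on $(N\kappa)^{O(1)}$ processors. Then every circuit with $n$ gates can be evaluated in parallel time $n^{1-2\delta}(\log n)^{O(1)}$ on $2^{O(\log^2n)}$ processors.*

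*Proof.* In each of the five constructions, the bounds for the two outputs differ by a factor of at least $\Gamma/2$, and $\log N=O(m^2\log\Gamma)$.

For part a), take $\Gamma=2^{m^k}$, where the integer $k$ satisfies $(k+2)(1-\delta)<k$. Then $(\log N)^{1-\delta}=o(\log\Gamma)$. For large $n$, the approximation thus determines the output of the circuit, in parallel time $(\log n)^{O(1)}$. Now apply Section 2.1.1.

For part b), use Theorem 4.2 with a constant $\Gamma$ such that $\Gamma^2>3\gamma$. Then $\kappa:=\Gamma^2D^2=O(n^2)$, and $\log N=O(\log^2n)$ by (4.1). □

The reductions are deterministic, so a randomized approximation algorithm would give a randomized circuit evaluation with the same time bounds. For problem (1.1), even a good starting point does not help. With constant $\Gamma$, Theorem 4.1 b) starts from a matrix of constant condition number.

## 5. An accelerated method

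We now turn to the upper bound for (1.2) under the assumption (2.2). The method has three nested loops.

- The outer loop is the matrix multiplicative weights method [3], applied to the bounded matrix $C(I+\epsilon C)^{-1}$ in place of $C$.
- The middle loop is Nesterov's accelerated method [20]. Its variable is a square root of the dual matrix.
- The inner loop is the truncated multiplicative update of [1, 2]. An entropy term makes it converge linearly.

Only the length of the middle loop grows like a power of $\kappa_\star$. For linear packing and covering problems, acceleration was used to obtain square-root bounds in [5].

### 5.1. A regularized problem

Let $0<\epsilon\le1/20$, and let $\kappa\ge1$ be a trial value. By (2.2), pairs with $P_j=0$ can be dropped. Scale each remaining pair $(P_j,C_j)$ so that $\operatorname{tr}P_j=N$, and then replace $C_j$ by $\kappa C_j$. From now on, we have

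$$\|C(w)\|\le\kappa\|P(w)\|,\qquad\sum_jw_j\le\|P(w)\|\quad\text{for all }w\ge0,\qquad\|P(\mathbf 1)\|\le N^2. \tag{5.1}$$

If $\kappa\ge\kappa_\star$, then by compactness there is a $w^\star\ge0$ with

$$P(w^\star)\le I\quad\text{and}\quad C(w^\star)\ge I. \tag{5.2}$$

We use the constants

$$L:=\log\frac{3\kappa N^2}{\epsilon},\qquad\vartheta:=e^{-L},\qquad\mu:=\frac\epsilon L,\qquad p:=1+\Big\lceil\frac{2L}\epsilon\Big\rceil,\qquad\Lambda:=\frac{25\kappa}\mu,$$

and the scalar functions

$$g(a):=a(1+\mu-\mu\log a),\qquad\operatorname{KL}(a,b):=a\log(a/b)-a+b.$$

The function $g$ is concave, it increases on $[0,2]$, and $g(0)=0$. It satisfies

$$g(a)=g(b)+g'(b)(a-b)-\mu\operatorname{KL}(a,b). \tag{5.3}$$

Let $\mathcal B$ be the set of square matrices $V$, of the same order as the $C_j$, with $\|V\|_F\le1$. For $V\in\mathcal B$ and $w\ge0$, define

$$\Phi(V,w):=\sum_jb_j(V)\,g(w_j)-\Psi(w),\qquad b_j(V):=\langle V,C_jV\rangle+\epsilon,\qquad\Psi(w):=\frac\epsilon N\operatorname{tr}P(w)^p.$$

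The function $\Phi(V,\cdot)$ is strictly concave and tends to $-\infty$ at infinity. Moreover, $g'(0+)=\infty$. So it has a unique maximizer $w(V)$, and all components of $w(V)$ are positive. We put

$$f(V):=\Phi(V,w(V)),\qquad x(V):=\big(g(w_j(V))\big)_j.$$

### 5.2. The method

Let $a_k:=k(k+1)/2$, and put

$$K:=\big\lceil4\sqrt{\Lambda/\epsilon}\,\big\rceil,\qquad T:=\big\lceil\epsilon^{-3}\log N\big\rceil,\qquad\rho:=\frac{\epsilon}{16K\kappa N^2}.$$

**Algorithm 5.1.**

For $t=1,\ldots,T$, do:

1) Let $U$ be the matrix $\exp\big(-\tfrac12\epsilon^2\sum_{i<t}G_i\big)$, scaled so that $\|U\|_F=1$. Set $W_0=Z_0=U$.

2) For $k=1,\ldots,K$, do:

   a) Set $V_k=(a_{k-1}W_{k-1}+kZ_{k-1})/a_k$.

   b) Compute $x^{k}\ge0$ with $\|x^{k}-x(V_k)\|_\infty\le\rho$, by the iteration (5.9) below.

   c) Let $Z_k$ minimize $\sum_{i\le k}2i\,\langle C(x^{i})V_i,Z\rangle+(a_k/\epsilon+2\Lambda)\|Z-U\|_F^2$ over $\mathcal B$.

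   d) Set $W_k=(a_{k-1}W_{k-1}+kZ_k)/a_k$.

3) Set $x^{(t)}=\sum_kk\,x^{k}/a_K$ and $G_t=C(x^{(t)})\big(I+\epsilon C(x^{(t)})\big)^{-1}$.

Return $\bar x=\frac1T\sum_tx^{(t)}$.

Step 2c) is a radial projection onto $\mathcal B$ and takes one round.

### 5.3. Properties

**Lemma 5.2.** *For all $a\ge0$, we have $g(a)\le(1+\epsilon)a+\vartheta$. For all $0<a,b\le2$, we have*

$$(g(a)-g(b))^2\le8(a+b+\vartheta)\operatorname{KL}(a,b). \tag{5.4}$$

*Proof.* The tangent of $g$ at $\vartheta$ is $(1+\epsilon)a+\mu\vartheta$, which gives the first claim.

Let $c:=\max\{a,b\}$. Taylor's formula gives $\operatorname{KL}(a,b)\ge(a-b)^2/(2c)$. Since $g$ is concave and increasing with $g(0)=0$, we also have $|g(a)-g(b)|\le|a-b|\,g(c)/c$. Hence

$$(g(a)-g(b))^2\le2c\,(1+\mu-\mu\log c)^2\operatorname{KL}(a,b).$$

For $c\ge\vartheta$, the squared factor is at most $4$. On $(0,\vartheta]$, the function $c(1+\mu-\mu\log c)^2$ increases, so it is at most $4\vartheta$ there. □

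**Lemma 5.3.** *Let $V,W\in\mathcal B$ and $x:=x(V)$. Put $\ell(W):=f(V)+2\langle C(x)V,W-V\rangle$. Then:*

a) $\|P(w(V))\|\le1+\epsilon$, $\ x\ge0$, *and* $\|P(x)\|\le1+4\epsilon$.

b) $\ell(W)\le f(W)$ *and* $\ell(W)\le\langle W,C(x)W\rangle+2\epsilon$.

c) $f(W)\le\ell(W)+\Lambda\|W-V\|_F^2$.

*Proof.* Write $w:=w(V)$, $b_j:=b_j(V)$, and $\lambda:=\|P(w)\|$. The vector $\tilde w:=(1+\epsilon)w+\vartheta\mathbf 1$ satisfies $x\le\tilde w$ and $\|P(\tilde w)\|\le(1+\epsilon)\lambda+\epsilon$. Since $\Phi(V,w)\ge\Phi(V,0)=0$, it follows from (5.1) that

$$\frac\epsilon N\lambda^p\ \le\ \sum_jb_jx_j\ \le\ (\kappa+\epsilon)\big((1+\epsilon)\lambda+\epsilon\big). \tag{5.5}$$

If $\lambda\ge1$, this gives $\lambda^{p-1}\le3\kappa N/\epsilon\le e^L$, and so $\lambda\le1+\epsilon$. In all cases $w_j\le1+\epsilon$, whence $x\ge0$. The bound on $\|P(x)\|$ follows from $x\le\tilde w$. This proves part a).

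The function $\Phi(\cdot,w)$ is a convex quadratic, and $\ell$ is its tangent at $V$. Thus $\ell(W)\le\Phi(W,w)$. Part b) follows, because $\Psi\ge0$ and $\sum_jx_j\le2$.

For part c), put $w':=w(W)$, $x':=x(W)$, $\Delta:=W-V$, and $d_j:=\langle\Delta,C_j\Delta\rangle$. Since $w$ is a stationary point and $\Psi$ is convex, (5.3) gives

$$\Phi(V,w')\le f(V)-\mu\sum_jb_j\operatorname{KL}(w_j',w_j). \tag{5.6}$$

Moreover,

$$f(W)=\Phi(V,w')+\sum_j\big(2\langle C_jV,\Delta\rangle+d_j\big)x_j',\qquad|\langle C_jV,\Delta\rangle|\le\sqrt{b_jd_j}.$$

Consequently,

$$f(W)-\ell(W)\le\sum_j\Big(2\sqrt{b_jd_j}\,|x_j'-x_j|-\mu b_j\operatorname{KL}(w_j',w_j)\Big)+\sum_jd_jx_j'. \tag{5.7}$$

Let $v:=w+w'+\vartheta\mathbf 1$. By (5.4) and the inequality $2XY-\mu Y^2\le X^2/\mu$, the $j$th term of the first sum is at most $8d_jv_j/\mu$. Part a) shows that $\|P(v)\|\le3$ and $\|P(x')\|\le2$. By (5.1), the right-hand side of (5.7) is therefore at most

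$$(24\kappa/\mu+2\kappa)\|\Delta\|_F^2\le\Lambda\|\Delta\|_F^2.\qquad\square$$

The accuracy $\rho$ required in step 2b) is polynomially small in $\kappa N$. For this reason, the inner loop has to converge linearly.

**Lemma 5.4.** *For each $V\in\mathcal B$, a vector $x\ge0$ with $\|x-x(V)\|_\infty\le\rho$ can be computed in $O(L^4/\epsilon^2)$ rounds.*

*Proof.* Write $F:=-\Phi(V,\cdot)$, $b_j:=b_j(V)$, and $\hat w:=w(V)$. For $w>0$, put

$$\xi_j:=\frac{\partial_jF(w)}{b_j}=\frac{\partial_j\Psi(w)}{b_j}-g'(w_j),\qquad\bar\xi_j:=\min\{\xi_j,1\}. \tag{5.8}$$

Let $S\ge1$ be a parameter to be fixed below, and set $E:=S+3$ and $\eta:=1/(4pE)$. Starting from $w=N^{-2}\mathbf 1$, perform $\lceil S/(\eta\mu)\rceil$ steps

$$w_j^+:=w_je^{\delta_j},\qquad\delta_j:=-\eta\bar\xi_j. \tag{5.9}$$

One step lowers $\log w_j$ by at most $\eta$. Hence $g'(w_j)=1-\mu\log w_j\le E$ throughout. As $\partial_j\Psi\ge0$, it follows that $|\bar\xi_j|\le E$ and $|p\delta_j|\le1/4$.

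We first show that $F$ decreases. Apply Lemma 2.1 with $Q_j=w_jP_j$ and $r_j=e^{\delta_j}$. This gives

$$\Psi(w^+)-\Psi(w)\le\sum_jw_j\,\partial_j\Psi(w)\,\frac{e^{p\delta_j}-1}p\le\sum_jw_j\,\partial_j\Psi(w)\,(\delta_j+p\delta_j^2).$$

By (5.3) and $\operatorname{KL}(w_j^+,w_j)\le w_j\delta_j^2$, we also have

$$g(w_j)-g(w_j^+)\le w_j\Big(-g'(w_j)\delta_j+\big(\max\{0,-g'(w_j)\}+\mu\big)\delta_j^2\Big).$$

Combining these estimates with (5.8) and $g'(w_j)\le E$, we find

$$F(w^+)-F(w)\le\sum_jb_jw_j\Big(\xi_j\delta_j+\big(p(\xi_j+E)+1\big)\delta_j^2\Big).$$

In both cases $\xi_j\le1$ and $\xi_j>1$, one has $\big(p(\xi_j+E)+1\big)\bar\xi_j^2\le2pE\,\xi_j\bar\xi_j$. Therefore

$$F(w)-F(w^+)\ge\frac\eta2\sum_jb_jw_j\xi_j\bar\xi_j. \tag{5.10}$$

Next, let $H(w):=\sum_jb_j\operatorname{KL}(\hat w_j,w_j)$. Using $\bar\xi_j\le\xi_j$ and $\xi_j-\bar\xi_j+\eta\bar\xi_j^2\le\xi_j\bar\xi_j$, we obtain

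$$\begin{aligned}
H(w^+)-H(w)&\le\eta\sum_jb_j\bar\xi_j(\hat w_j-w_j)+\eta^2\sum_jb_jw_j\bar\xi_j^2\\
&\le\eta\sum_jb_j\xi_j(\hat w_j-w_j)+\eta\sum_jb_jw_j\xi_j\bar\xi_j.
\end{aligned}$$

By (5.3) and the convexity of $\Psi$, the first sum in the last line is at most $F(\hat w)-F(w)-\mu H(w)$. The second sum is bounded by (5.10). Since $\mu\le1/2$, the quantity $\mathcal E(w):=H(w)+2(F(w)-F(\hat w))$ satisfies

$$\mathcal E(w^+)\le(1-\eta\mu)\,\mathcal E(w).$$

We have $\epsilon\le b_j\le2\kappa N$. Together with Lemma 5.3 a) and (5.5), this shows that $\mathcal E=(\kappa N)^{O(1)}$ at the start. Since $\log(1/\rho)=O(L)$, a suitable $S=O(L)$ guarantees that $\operatorname{KL}(\hat w_j,w_j)\le\rho^2/40$ for all $j$ at the end. Then $w_j\le2$, and (5.4) shows that $x_j:=g(w_j)$ has the required properties. The number of steps is $O(pES/\mu)=O(L^4/\epsilon^2)$. □

## 6. Convergence analysis

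We first examine one pass of the outer loop.

**Lemma 6.1.** *For every $t$, we have $P(x^{(t)})\le(1+5\epsilon)I$. If $\kappa\ge\kappa_\star$, then also $\langle U,G_tU\rangle\ge1-6\epsilon$.*

*Proof.* The first claim follows from Lemma 5.3 a) and $\rho N^2\le\epsilon$.

For the second claim, put $\rho':=4\rho\kappa N^2$ and

$$\psi(W):=\|W-U\|_F^2/\epsilon,\qquad\ell_k(W):=f(V_k)+2\langle C(x^{k})V_k,W-V_k\rangle.$$

By (5.1), we have $\|C(x^{k})-C(x(V_k))\|\le\rho'/4$. So Lemma 5.3 gives, for all $W\in\mathcal B$,

$$\ell_k(W)-\rho'\ \le\ f(W)\ \le\ \ell_k(W)+\Lambda\|W-V_k\|_F^2+\rho', \tag{6.1}$$

$$\ell_k(W)\le\langle W,C(x^{k})W\rangle+2\epsilon+2\rho'. \tag{6.2}$$

The matrix $Z_k$ minimizes

$$\Theta_k(Z):=\sum_{i\le k}i\,(\ell_i+\psi)(Z)+2\Lambda\|Z-U\|_F^2$$

over $\mathcal B$. We claim that

$$a_k\,(f+\psi)(W_k)\le\Theta_k(Z_k)+2ka_k\rho'. \tag{6.3}$$

This is trivial for $k=0$. For $k\ge1$, the strong convexity of $\Theta_{k-1}$ gives

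$$\Theta_k(Z_k)\ge\Theta_{k-1}(Z_{k-1})+k(\ell_k+\psi)(Z_k)+2\Lambda\|Z_k-Z_{k-1}\|_F^2.$$

Insert the induction hypothesis, and apply the left inequality of (6.1) at $W_{k-1}$. Note that $\ell_k+\psi$ is convex, that $Z_k-Z_{k-1}=(a_k/k)(W_k-V_k)$, and that $2a_k\ge k^2$. We obtain

$$\Theta_k(Z_k)\ge a_k\Big((\ell_k+\psi)(W_k)+\Lambda\|W_k-V_k\|_F^2\Big)-(2k-1)a_{k-1}\rho'.$$

The right inequality of (6.1) now gives (6.3).

The matrix $W:=(I+\epsilon C(x^{(t)}))^{-1}U$ lies in $\mathcal B$, and

$$\langle W,C(x^{(t)})W\rangle+\psi(W)=\langle U,G_tU\rangle.$$

From (6.3), (6.2), and $\Theta_K(Z_K)\le\Theta_K(W)$, we therefore get

$$(f+\psi)(W_K)\le\langle U,G_tU\rangle+2\epsilon+(2K+2)\rho'+\frac{8\Lambda}{a_K}\le\langle U,G_tU\rangle+4\epsilon.$$

On the other hand, the vector $w^\star$ in (5.2) satisfies $w_j^\star\le1$. Hence $g(w_j^\star)\ge w_j^\star$. Also $\Psi(w^\star)\le\epsilon$. It follows that

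$$(f+\psi)(W_K)\ge\|W_K\|_F^2+\psi(W_K)-\epsilon\ge\frac1{1+\epsilon}-\epsilon\ge1-2\epsilon.\qquad\square$$

**Theorem 6.2.** *Let* (1.2) *be feasible and satisfy* (2.2)*, and let $0<\epsilon\le1$. Without knowledge of $\kappa_\star$, a feasible point with objective value at most $(1+\epsilon)\kappa_\star$ can be computed in*

$$\sqrt{\kappa_\star}\,\big(\epsilon^{-1}\log(N\kappa_\star)\big)^{O(1)}$$

*rounds in exact arithmetic.*

*Proof.* First let $\epsilon\le1/20$, and run Algorithm 5.1 with some $\kappa\ge\kappa_\star$. Since $0\le\epsilon^2G_t\le\epsilon I$, we have

$$\exp(-\epsilon^2G_t)\le I-(1-\epsilon)\epsilon^2G_t.$$

By the Golden–Thompson inequality and Lemma 6.1, each pass of the outer loop multiplies $\operatorname{tr}\exp(-\epsilon^2\sum_iG_i)$ by at most $\exp(-(1-7\epsilon)\epsilon^2)$. This trace is at most $N$ initially. Hence

$$\lambda_{\min}\Big(\frac1T\sum_tG_t\Big)\ge1-7\epsilon-\frac{\log N}{\epsilon^2T}\ge1-8\epsilon.$$

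As $C(x^{(t)})\ge G_t$, the returned vector satisfies

$$P(\bar x)\le(1+5\epsilon)I\quad\text{and}\quad C(\bar x)\ge(1-8\epsilon)I. \tag{6.4}$$

In terms of the original data, (6.4) certifies an objective value of at most $(1+22\epsilon)\kappa$.

For every $\kappa\ge1$, whether or not $\kappa\ge\kappa_\star$, the algorithm is well defined. By Lemma 5.4, it takes

$$O(TKL^4/\epsilon^2)=O(\sqrt\kappa\,L^{11/2}/\epsilon^6)$$

rounds. Run it for $\kappa=(1+\epsilon)^i$, $i=0,1,\ldots$, and stop as soon as (6.4) holds. This happens at some $\kappa\le(1+\epsilon)\kappa_\star$, and the objective value is then at most $(1+25\epsilon)\kappa_\star$. The square roots of the trial values sum to $O(\sqrt{\kappa_\star}/\epsilon)$. Replacing $\epsilon$ by $\epsilon/25$ completes the proof. □

## 7. Concluding remarks

Unless $\mathrm{EXP}=\mathrm{PSPACE}$, the small iteration counts observed in [10] have no polylogarithmic worst-case counterpart among deterministic methods with parallelizable steps. This remains so for nonnegative data and very low accuracy. For weighted sums of positive semidefinite matrices, about $\sqrt{\kappa_\star}$ rounds suffice. Among bounds that are polylogarithmic in the dimension, this exponent cannot be lowered without a polynomial speed-up for all circuits. We know of no such speed-up.

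Covering is harder than packing because a lower bound on a sum of squares can express a linear identity with cancellations, such as (3.3). This relation between optimal weights and sums of absolute values goes back to Elfving [8].

Three matters are left open.

- Our reductions have quasi-polynomial size. They neither prove P-completeness in the usual sense nor exclude $N^{o(1)}$ iterations.
- We have not analyzed rounding errors in Algorithm 5.1. Its comparison with Corollary 4.4 b) counts one round as polylogarithmic parallel time.
- The rounds of Algorithm 5.1 use dense matrices, so Theorem 6.2 does not improve the total work of [14] on sparse data. It remains to be seen whether $\sqrt{\kappa_\star}$ rounds can be achieved with nearly linear work per round.

## References

[1] Z. Allen-Zhu, Y.T. Lee and L. Orecchia, "Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver," in: *Proceedings of SODA* (2016).

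[2] Z. Allen-Zhu and L. Orecchia, "Using optimization to solve positive LPs faster in parallel," arXiv:1407.1925.

[3] S. Arora and S. Kale, "A combinatorial, primal-dual approach to semidefinite programs," *Journal of the ACM* 63 (2016).

[4] R. Bhatia, *Matrix Analysis* (Springer, New York, 1997).

[5] D. Bienstock and G. Iyengar, "Approximating fractional packings and coverings in $O(1/\epsilon)$ iterations," *SIAM Journal on Computing* 35 (2006) 825–854.

[6] A. Borodin, "On relating time and space to size and depth," *SIAM Journal on Computing* 6 (1977) 733–744.

[7] L. Csanky, "Fast parallel matrix inversion algorithms," *SIAM Journal on Computing* 5 (1976) 618–623.

[8] G. Elfving, "Optimum allocation in linear regression theory," *Annals of Mathematical Statistics* 23 (1952) 255–262.

[9] U. Feige and J. Kilian, "Making games short," in: *Proceedings of STOC* (1997).

[10] R.W. Freund and F. Jarre, "An interior-point method for convex fractional programming," Manuscript (June 1993).

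[11] R. Jain and P. Yao, "A parallel approximation algorithm for positive semidefinite programming," in: *Proceedings of FOCS* (2011).

[12] R. Jain and P. Yao, "A parallel approximation algorithm for mixed packing and covering semidefinite programs," Preprint (2012).

[13] A. Jambulapati, Y.T. Lee, J. Li, S. Padmanabhan and K. Tian, "Positive semidefinite programming: mixed, parallel, and width-independent," arXiv:2002.04830.

[14] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian, "Structured semidefinite programming for recovering structured preconditioners," arXiv:2310.18265.

[15] Y.T. Kalai, R. Raz and O. Regev, "On the space complexity of linear programming with preprocessing," in: *Proceedings of ITCS* (2016).

[16] Y.T. Kalai, R. Raz and R.D. Rothblum, "How to delegate computations: the power of no-signaling proofs," in: *Proceedings of STOC* (2014).

[17] R.E. Ladner, "The circuit value problem is log space complete for P," *SIGACT News* 7 (1975) 18–20.

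[18] M. Luby and N. Nisan, "A parallel approximation algorithm for positive linear programming," in: *Proceedings of STOC* (1993).

[19] N. Megiddo, "A note on approximate linear programming," *Information Processing Letters* 42 (1992) 53.

[20] Yu. Nesterov, "Smooth minimization of non-smooth functions," *Mathematical Programming* 103 (2005) 127–152.

[21] Yu. Nesterov and A. Nemirovskii, "An interior-point method for generalized linear-fractional programming," *Mathematical Programming* 69 (1995) 177–204.

[22] Z. Qu, W. Gao, O. Hinder, Y. Ye and Z. Zhou, "Optimal diagonal preconditioning," arXiv:2209.00809.

[23] M. Serna, "Approximating linear programming is log-space complete for P," *Information Processing Letters* 37 (1991) 233–236.

[24] N.E. Young, "Sequential and parallel algorithms for mixed packing and covering," in: *Proceedings of FOCS* (2001).
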